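# A Short Proof of Uniform Consistency for Factor Profiled Screening

Claude

*Autonomous unpublished manuscript*

**Abstract**

Profiled independent screening (PIS) removes estimated latent factors from an ultra high dimensional regression and then fits one predictor at a time. Wang showed that the resulting coefficients converge uniformly at the rate $\sqrt{\log p/n}$. We give a short, self-contained proof of this theorem. One variance calculation and one trace comparison show that the estimated factor projection is within $O_p(p^{-1/2})$ of the true one. Under the true projection, each estimation error is a conditionally normal variable divided by a scaled chi-square variable, and the theorem follows. The proof needs no eigenvalue asymptotics and no concentration inequality for products or matrices. It uses neither sparsity nor any moment of the regression noise beyond the second. Wang's two companion theorems, on the factor dimension and the factor subspace, follow from the same calculation.

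KEY WORDS: Factor Profiling; Maximum Eigenvalue Ratio Criterion; Principal Components; Profiled Independent Screening; Uniform Consistency

## 1. INTRODUCTION

When predictors far outnumber observations, it is common to rank them by their marginal association with the response (Fan and Lv, 2008). Latent factors can spoil this ranking, because they correlate irrelevant predictors with relevant ones and with the noise. Wang (n.d.) proposed to project out the leading principal components first. His main result, Theorem 3 of that manuscript, says that the marginal coefficients then have maximum error $O_p(\sqrt{\log p/n})$. A journal version appeared as Wang (2012); all numbering and comparisons below refer to the manuscript.

The original proof rests on five lemmas, three exponential inequalities for sample covariances, and a three-step analysis of the factor subspace. Three further steps compare the profiled data with their unobserved counterparts. Later work has extended the method to more general models; see Fan et al. (2020), Fan et al. (2024), and Xu et al. (2026). This generality calls for more machinery. For instance, Fan et al. (2020) import their factor estimation bounds from Fan et al. (2013), while Xu et al. (2026) assume convergence rates for the sample eigenvalues and eigenvectors. For factor estimation alone, Bai and Ng (2020) give simplified proofs. These still use a rotation matrix and a separately established limit for the leading eigenvalues.

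Two choices make the proof below shorter. First, we never expand the Gram matrix into signal, noise, and cross terms. Given the factors, it is an average of independent rank-one matrices, and a single fourth moment bounds its variance. Second, we never approximate the unobserved profiled data. We write each estimation error exactly in terms of a partial residual, and replace one projection by another in that formula.

The tools have earlier sources. Approximating the Gram matrix by a low-rank matrix plus a multiple of the identity goes back to Connor and Korajczyk (1986). Versions conditional on the latent variables appear in Leek (2011) and Chen and Storey (2015) for fixed $n$, and in Whiteley et al. (2022) for growing $n$. Our trace comparison is the argument of Vu and Lei (2013, Lemma 4.2 and Corollary 4.1). It starts from the maximum principle of Fan (1949), which Wang also uses. Conditioning on all but one normal column is the classical device for partial correlations (Fisher, 1924). Our contribution is the reduction of Wang's theorem to elementary cases of these ideas, each of which we prove in full.

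Section 2 sets up the model and states the two factor results. Section 3 states the main theorem, and Section 4 closes with some remarks. The conditions and all proofs are in the Appendix.

## 2. FACTOR PROFILING THEORY

### 2.1. Model and Notations

We observe $n$ independent and identically distributed subjects. Their responses form $\mathbb Y\in\mathbb R^n$, and their predictors form $\mathbb X=(\mathbb X_1,\cdots,\mathbb X_p)\in\mathbb R^{n\times p}$. Written by columns, Wang's model is

$$\mathbb X_j=\mathbb Z\beta_j+\widetilde{\mathbb X}_j,\qquad \mathbb Y=\sum_{j=1}^p\theta_{0j}\mathbb X_j+\mathbb Z\alpha_0+\widetilde{\mathcal E}. \tag{2.1}$$

Here $\mathbb Z\in\mathbb R^{n\times d}$ holds the latent factors, and $d$ always denotes their true number. The loadings form $B=(\beta_1,\cdots,\beta_p)^\top$. The entries of the idiosyncratic column $\widetilde{\mathbb X}_j$ have variance $\tilde\sigma_j^2$. The term $\mathbb Z\alpha_0$ allows the regression noise to be correlated with the predictors. As in Wang's manuscript, the response and every predictor have mean zero and variance one.

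We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The relation $A_1\preceq A_2$ means that $A_2-A_1$ is positive semidefinite. Let

$$G=\mathbb X\mathbb X^\top/(np)$$

have eigenvalues $\hat\lambda_1\ge\cdots\ge\hat\lambda_n$ and corresponding orthonormal eigenvectors $\hat V_1,\cdots,\hat V_n$. Let $H$ be the orthogonal projection onto the column space of $\mathbb Z$, and put

$$\widehat H=\sum_{k=1}^d\hat V_k\hat V_k^\top,\qquad Q=I-H,\qquad \widehat Q=I-\widehat H.$$

We work under conditions (C1)–(C3) of Appendix A. Wang's conditions imply these, and also imply $p/n^2\to\infty$. Hence each theorem below contains his theorem with the same number.

### 2.2. The Factor Dimension

Set $\hat\lambda_0=1$. The maximum eigenvalue ratio criterion estimates $d$ by $\hat d=\operatorname{argmax}_{0\le k\le d_{\max}}\hat\lambda_k/\hat\lambda_{k+1}$, where $d\le d_{\max}\le n-1$.

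**Theorem 1.** *If (C1)–(C3) hold and $p/n^2\to\infty$, then $P(\hat d=d)\to1$.*

The proof is in Appendix D. This result is not needed for the other two.

### 2.3. The Factor Subspace

Wang measures the error of the estimated subspace by

$$D_1=n^{-1}\operatorname{tr}(\mathbb Z^\top\widehat Q\mathbb Z)\qquad\text{and}\qquad D_2=\|\widehat H-H\|^2,$$

and shows that both are $O_p(n^{-1})$. The argument in Appendix C gives a smaller bound under his conditions.

**Theorem 2.** *Under (C1)–(C3), both $D_1$ and $D_2$ are $O_p(p^{-1})$.*

## 3. PROFILED VARIABLE SELECTION

PIS regresses $\widehat Q\mathbb Y$ on each $\widehat Q\mathbb X_j$ separately, which gives

$$\hat\theta_j=\frac{\mathbb X_j^\top\widehat Q\mathbb Y}{\mathbb X_j^\top\widehat Q\mathbb X_j}.$$

The main theorem, proved in Appendix E, controls all these estimators at once.

**Theorem 3.** *Under (C1)–(C3),*

$$\max_{1\le j\le p}|\hat\theta_j-\theta_{0j}|=O_p\Big(\sqrt{\log p/n}+p^{-1/2}\Big). \tag{3.1}$$

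*If $p\ge n$ for all large $n$, and in particular under Wang's conditions, this is $O_p(\sqrt{\log p/n})$.*

Suppose that the smallest nonzero $|\theta_{0j}|$ is of larger order than the rate in (3.1). With probability tending to one, every error is then less than half that value, so ranking by $|\hat\theta_j|$ puts all relevant predictors first. This is the path consistency of PIS. When $p/n^2\to\infty$, Theorem 1 shows that these conclusions also hold with $\hat d$ in place of $d$.

## 4. CONCLUDING REMARKS

The whole proof of Theorem 3 consists of Appendices B, C, and E. Beyond basic linear algebra, it uses Markov's inequality, the law of large numbers in fixed dimension, and the normal and chi-square moment generating functions.

Two restrictions disappear along the way. The true model may have any size, because the other predictors enter the $j$th error only through the length of a partial residual. The noise may have heavy tails, because we condition on it. By contrast, the exponential inequality (A4.b) in the original proof requires a light-tailed response.

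The proof does rely on the independence and normality of the idiosyncratic columns, as Wang's does. It does not cover the approximate factor models treated in the later work cited above.

## REFERENCES

Bai, J. and Ng, S. (2020), "Simpler proofs for approximate factor models of large dimensions," arXiv:2008.00254.

Bhatia, R. (1997), *Matrix Analysis*, New York: Springer.

Chen, X. and Storey, J. D. (2015), "Consistent estimation of low-dimensional latent structure in high-dimensional data," arXiv:1510.03497.

Connor, G. and Korajczyk, R. A. (1986), "Performance measurement with the arbitrage pricing theory: a new framework for analysis," *Journal of Financial Economics*, 15, 373–394.

Fan, J., Ke, Y., and Wang, K. (2020), "Factor-adjusted regularized model selection," *Journal of Econometrics*, 216, 71–85; arXiv:1612.08490.

Fan, J., Liao, Y., and Mincheva, M. (2013), "Large covariance estimation by thresholding principal orthogonal complements," *Journal of the Royal Statistical Society, Series B*, 75, 603–680.

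Fan, J., Lou, Z., and Yu, M. (2024), "Are latent factor regression and sparse regression adequate?" *Journal of the American Statistical Association*, 119, 1076–1088.

Fan, J. and Lv, J. (2008), "Sure independence screening for ultrahigh dimensional feature space," *Journal of the Royal Statistical Society, Series B*, 70, 849–911.

Fan, K. (1949), "On a theorem of Weyl concerning eigenvalues of linear transformations I," *Proceedings of the National Academy of Sciences*, 35, 652–655.

Fisher, R. A. (1924), "The distribution of the partial correlation coefficient," *Metron*, 3, 329–332.

Leek, J. T. (2011), "Asymptotic conditional singular value decomposition for high-dimensional genomic data," *Biometrics*, 67, 344–352.

Vu, V. Q. and Lei, J. (2013), "Minimax sparse principal subspace estimation in high dimensions," *The Annals of Statistics*, 41, 2905–2947.

Wang, H. (n.d.), "Factor profiling for ultra high dimensional variable selection," manuscript, Guanghua School of Management, Peking University.

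— (2012), "Factor profiled sure independence screening," *Biometrika*, 99, 15–28.

Whiteley, N., Gray, A., and Rubin-Delanchy, P. (2022), "Statistical exploration of the manifold hypothesis," arXiv:2208.11665.

Xu, M., Cai, L., Shi, Y., Guo, X., and Hu, Q. (2026), "Multicollinearity-agnostic feature screening for non-Euclidean responses: a factor adjusted approach," arXiv:2609.08178.

## APPENDIX

### Appendix A. Technical Conditions

All limits are taken as $n\to\infty$. The constants $\sigma\in(0,1]$ and $b>0$ do not depend on $n$.

**(C1).** *(Normal Predictors)* The arrays $\mathbb Z,\widetilde{\mathbb X}_1,\cdots,\widetilde{\mathbb X}_p,\widetilde{\mathcal E}$ are mutually independent. The entries of $\mathbb Z$ are independent $N(0,1)$ variables, and $\widetilde{\mathbb X}_j\sim N(0,\tilde\sigma_j^2I)$ with $\tilde\sigma_j\ge\sigma$.

**(C2).** *(Strong Factors)* The number $d$ is fixed, and $bI\preceq B^\top B/p$ for all large $n$.

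**(C3).** *(Predictor Dimension)* $p\to\infty$ and $\log p/n\to0$.

Condition (C1) is Wang's (A1) together with the independence structure of his model. The independence of the factors and the idiosyncratic columns is explicit in the proof of his Lemma L5. His (A3) fixes $d$ and requires $\log p$ to be of exact order $n^{\hbar}$ for some $0<\hbar<1$. This gives (C3) and $p/n^2\to\infty$. His (A2) makes $B^\top B/p$ converge to a positive definite matrix $\Sigma_\beta$, which gives (C2) with $b=\lambda_{\min}(\Sigma_\beta)/2$.

Wang also allows the loadings and variances to be random. In that case, condition on them. The inequality in (C2) then holds with probability tending to one. Our bounds depend on the parameters only through $d$, $b$, and $\sigma$, so the conclusions hold unconditionally. If $d=0$, take $H=\widehat H=0$ and $b=1$.

### Appendix B. A Lemma on the Gram Matrix

Define $M=\mathbb ZB^\top B\mathbb Z^\top/(np)$ and $\tau=p^{-1}\sum_j\tilde\sigma_j^2\in[\sigma^2,1]$.

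**Lemma 1.** *Under (C1) and (C2),*

$$G=M+(\tau/n)I+R\quad\text{with}\quad E\|R\|^2\le3/p. \tag{B.1}$$

*Moreover, with probability tending to one,*

$$(b/2)H\preceq M\preceq2H. \tag{B.2}$$

PROOF. Given $\mathbb Z$, the matrices $\mathbb X_j\mathbb X_j^\top$ are independent with means $\mathbb Z\beta_j\beta_j^\top\mathbb Z^\top+\tilde\sigma_j^2I$. Thus $R=G-E(G\mid\mathbb Z)$. In each entry the conditional variances add, and each is at most the conditional second moment. Unconditionally $\mathbb X_j\sim N(0,I)$, so

$$E\|R\|^2\le\frac1{(np)^2}\sum_{j=1}^pE\|\mathbb X_j\mathbb X_j^\top\|^2=\frac1{(np)^2}\sum_{j=1}^pE\|\mathbb X_j\|^4=\frac{n(n+2)}{n^2p}\le\frac3p.$$

Next, $\|\beta_j\|^2=1-\tilde\sigma_j^2\le1$, so $bI\preceq B^\top B/p\preceq I$. Hence $b\,\mathbb Z\mathbb Z^\top/n\preceq M\preceq\mathbb Z\mathbb Z^\top/n$. The matrix $\mathbb Z\mathbb Z^\top/n$ has the same range as $H$. Its nonzero eigenvalues are those of the $d\times d$ matrix $\mathbb Z^\top\mathbb Z/n$, which tends to $I$ in probability. This gives (B.2). ∎

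### Appendix C. Proof of Theorem 2

Put $\delta=\|\widehat H-H\|$. Both projections have trace $d$, so $\delta^2=2d-2\operatorname{tr}(\widehat HH)=2\operatorname{tr}(\widehat QH)$. The weights $\hat V_k^\top H\hat V_k$ lie in $[0,1]$ and sum to $d$, so

$$\operatorname{tr}(HG)=\sum_{k=1}^n\hat\lambda_k\,\hat V_k^\top H\hat V_k\le\sum_{k=1}^d\hat\lambda_k=\operatorname{tr}(\widehat HG). \tag{C.1}$$

On the event (B.2), we therefore have

$$\frac b4\,\delta^2\le\operatorname{tr}(\widehat QM)=\operatorname{tr}\{(H-\widehat H)M\}=\operatorname{tr}\{(H-\widehat H)(G-R)\}\le\delta\|R\|.$$

The first equality uses $HM=M$. The second uses $\operatorname{tr}(H-\widehat H)=0$, which removes the term $(\tau/n)I$. The last step uses (C.1) and the Cauchy–Schwarz inequality. By (B.1),

$$\delta\le4\|R\|/b=O_p(p^{-1/2}). \tag{C.2}$$

Finally, $D_2=\delta^2$ and $D_1=\|(H-\widehat H)\mathbb Z\|^2/n\le\delta^2\|\mathbb Z\|^2/n$, where $E\|\mathbb Z\|^2/n=d$. ∎

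### Appendix D. Proof of Theorem 1

We use Weyl's inequality: the $k$th largest eigenvalues of two symmetric matrices differ by at most the operator norm of their difference, and hence by at most its Frobenius norm (Bhatia, 1997, Corollary III.2.6).

Since $p/n^2\to\infty$, Lemma 1 shows that (B.2) and $n\|R\|\le\sigma^2/2$ hold with probability tending to one. On that event, Weyl's inequality and (B.1) give

$$\sigma^2/(2n)\le\hat\lambda_k-\lambda_k(M)\le2/n\qquad(1\le k\le n).$$

The $k$th largest eigenvalue $\lambda_k(M)$ lies in $[b/2,2]$ for $k\le d$ and is zero for $k>d$. With $c=\min(b,\sigma^2)/2$, it follows that

$$\hat\lambda_k\in[c,4]\quad(0\le k\le d),\qquad n\hat\lambda_k\in[c,4]\quad(d<k\le n).$$

The ratio $\hat\lambda_k/\hat\lambda_{k+1}$ is thus at least $cn/4$ at $k=d$ and at most $4/c$ elsewhere. Hence $\hat d=d$ on this event once $n>16/c^2$. ∎

### Appendix E. Proof of Theorem 3

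Define the partial residual $\mathbb W_j=\mathbb Y-\theta_{0j}\mathbb X_j$. Then

$$\hat\theta_j-\theta_{0j}=\frac{\mathbb X_j^\top\widehat Q\,\mathbb W_j}{\mathbb X_j^\top\widehat Q\,\mathbb X_j}. \tag{E.1}$$

We first bound the numerator and denominator with $Q$ in place of $\widehat Q$, and then account for the replacement.

*The 1st Step.* By (2.1), $\mathbb W_j$ does not involve $\widetilde{\mathbb X}_j$, so $\widetilde{\mathbb X}_j$ is independent of $(\mathbb Z,\mathbb W_j)$. Also $Q\mathbb X_j=Q\widetilde{\mathbb X}_j$. Conditionally on $(\mathbb Z,\mathbb W_j)$, therefore,

$$\mathbb X_j^\top Q\,\mathbb W_j\sim N\big(0,\tilde\sigma_j^2\|Q\mathbb W_j\|^2\big),\qquad \mathbb X_j^\top Q\,\mathbb X_j\sim\tilde\sigma_j^2\chi^2_{n-d}.$$

The variance of this normal law is at most $\|\mathbb W_j\|^2$. Unconditionally, $\|\mathbb X_j\|^2\sim\chi_n^2$.

A standard normal variable exceeds $x>0$ in absolute value with probability at most $2e^{-x^2/2}$. Markov's inequality, applied with $Ee^{t\chi_m^2}=(1-2t)^{-m/2}$ at $t=-1$ and $t=1/4$, gives

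$$P(\chi_m^2<m/4)\le e^{m/4}3^{-m/2}\le e^{-m/4},\qquad P(\chi_m^2>4m)\le e^{-m}2^{m/2}\le e^{-m/4}.$$

By a union bound, the inequalities

$$|\mathbb X_j^\top Q\,\mathbb W_j|\le2\sqrt{\log p}\,\|\mathbb W_j\|,\qquad \mathbb X_j^\top Q\,\mathbb X_j\ge\frac{\sigma^2(n-d)}4,\qquad \|\mathbb X_j\|\le2\sqrt n \tag{E.2}$$

hold for all $j$ outside an event of probability at most $2/p+2pe^{-(n-d)/4}$. This tends to zero by (C3).

*The 2nd Step.* For all vectors $u$ and $v$, we have $|u^\top(\widehat Q-Q)v|\le\delta\|u\|\|v\|$. This inequality is deterministic, so it applies even though $\widehat Q$ depends on the data. Together with (E.2), it gives, for every $j$,

$$|\mathbb X_j^\top\widehat Q\,\mathbb W_j|\le2\big(\sqrt{\log p}+\delta\sqrt n\big)\|\mathbb W_j\|,\qquad \mathbb X_j^\top\widehat Q\,\mathbb X_j\ge\frac{\sigma^2(n-d)}4-4n\delta.$$

By (C.2), the last lower bound exceeds $\sigma^2n/8$ with probability tending to one.

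It remains to bound $\|\mathbb W_j\|$. By (2.1) and independence, the response has variance at least $\theta_{0j}^2\tilde\sigma_j^2$. That variance is one, so $|\theta_{0j}|\le1/\sigma$. Thus $\|\mathbb W_j\|\le\|\mathbb Y\|+2\sqrt n/\sigma$ on the event (E.2). Substituting into (E.1), we obtain, with probability tending to one,

$$\max_{1\le j\le p}|\hat\theta_j-\theta_{0j}|\le\frac{16}{\sigma^2}\left(\sqrt{\frac{\log p}n}+\delta\right)\left(\frac{\|\mathbb Y\|}{\sqrt n}+\frac2\sigma\right).$$

Since $E\|\mathbb Y\|^2=n$ and $\delta=O_p(p^{-1/2})$, this proves (3.1). ∎
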